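\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title[Annealed potentials of free convolutions]{Variational formulas for the annealed logarithmic potential of free additive convolutions}
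\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Belius, Concetti and Genovese wrote the logarithmic potential of $\mu\boxplus\nu$ as an infimum, for compactly supported measures and real points left of the support. We give finite-dimensional variational formulas for the annealed potential, in which $\mu$ and $\nu$ may be tilted at entropy costs weighted by $1/s$ and $1/t$. Under moment assumptions they cover all $s,t\ge0$ and all $z\in\C$; the case $s=t=0$ is the logarithmic potential itself. One formula holds for $s,t\le2$, another for $s\ge1$, and both thresholds are sharp when $s=t$. The formulas also give $\E|\det(A+QBQ^*-z)|^s$ up to a factor $N^{C_s}$. Here $Q$ is an $N\times N$ Haar orthogonal or unitary matrix, and $A,B$ are real diagonal with independent entries that have a moment of order above $s>0$. For $s>2$ we assume that the entries of $A$ are identically distributed, or that $A$ and $B$ are deterministic.
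{\bf MSC:} 46L54, 31A10, 60B20.
\end{abstract}
\maketitle

\section{Introduction}

This paper gives variational formulas for the logarithmic potential of a free additive convolution and for its annealed versions. For a probability measure $\mu$ on $\R$, write
\[
U_\mu(z)=\int\log|z-\lambda|\,\mu(d\lambda),\qquad G_\mu(z)=\int\frac{\mu(d\lambda)}{\lambda-z}.
\]
Suppose that $\mu,\nu$ have compact support, that $\mu$ is not a point mass, and that $z$ is real and left of the support of $\mu\boxplus\nu$. Belius, Concetti and Genovese \cite[Theorem 1.1]{BCG} proved that
\begin{equation}\label{eq:BCG}
U_{\mu\boxplus\nu}(z)=\inf_g\Big\{\int_0^g rR_\mu'(-r)\,dr+U_\nu\big(z-R_\mu(-g)\big)\Big\}.
\end{equation}
Here $R_\mu$ is the $R$-transform, and $g$ runs over a set of positive numbers bounded by the value of $G_{\mu\boxplus\nu}$ at the left edge.

Such formulas are used for the expected determinants in the Kac--Rice formula. There one summand is often a diagonal matrix whose entries are themselves integrated over. Its empirical measure then shifts to enlarge the determinant, at a cost in entropy, and $z$ need not stay outside the support. This leads to the \emph{annealed potential}
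\begin{equation}\label{eq:annealed}
U^{s,t}_{\mu,\nu}(z)=\sup_{\mu',\nu'}\Big\{U_{\mu'\boxplus\nu'}(z)-\frac1sH(\mu'|\mu)-\frac1tH(\nu'|\nu)\Big\},\qquad s,t\ge0 .
\end{equation}
The supremum is over probability measures of finite relative entropy $H$. When $s=0$ we impose $\mu'=\mu$ and omit that entropy term, and likewise when $t=0$. Thus $U^{0,0}_{\mu,\nu}=U_{\mu\boxplus\nu}$.

Let $\cM_0$ be the set of probability measures with $\int\log(1+|\lambda|)\,d\mu<\infty$. For $s>0$ let $\cM_s$ be the set of those with a finite moment of some order larger than $s$. Put
\[
U^0_\mu=U_\mu,\qquad U^s_\mu(w)=\frac1s\log\int|w-\lambda|^s\mu(d\lambda)\quad(s>0).
\]

\subsection{Result for the semicircle law}
Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$. For $\mu=\mu_{\rm sc}$, the function minimized in \eqref{eq:BCG} is $g^2/2+U_\nu(z+g)$. Our result in this case keeps its form, with $g$ complex.

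\begin{corollary}\label{cor:sc}
For $t\in[0,2]$, $\nu\in\cM_t$ and $z\in\C$,
\[
U^{0,t}_{\mu_{\rm sc},\nu}(z)=\inf_{g_1\in\R}\ \sup_{g_2\in\R}\Big\{\frac{g_1^2-g_2^2}2+U^t_\nu(z+g_1+ig_2)\Big\}.
\]
\end{corollary}

The idea of annealing through a bound that is affine in $\nu$ comes from Fan, Mei and Montanari \cite{FMM}, who used it for an upper bound on the TAP complexity. Chen, Lu and Sen \cite[Appendix A]{CLS} give a variational representation of the untilted potential of $\mu_{\rm sc}\boxplus\nu$.

\subsection{General variational formulas}
For functions $\Phi,\Psi$ on $\C$ define
\begin{align}
\Lambda_\Phi(u,\delta)&=\sup_{w\in\C}\Big\{\Phi(w)-\tfrac12\log(|w-u|^2+\delta^2)\Big\},\notag\\
\cI[\Phi,\Psi](z)&=\inf_{u\in\C,\ \delta>0}\big\{\Lambda_\Phi(u,\delta)+\Lambda_\Psi(z-u,\delta)+\log\delta\big\},\label{eq:I}\\
\cJ[\Phi,\Psi](z)&=\sup_{\omega_2\in\C}\ \inf_{\omega_1\ne z-\omega_2}\big\{\Phi(\omega_1)+\Psi(\omega_2)-\log|\omega_1+\omega_2-z|\big\}.\label{eq:J}
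\end{align}
Neither expression requires any knowledge of a free convolution.

\begin{theorem}\label{thm:main}
Let $s,t\ge0$, $\mu\in\cM_s$, $\nu\in\cM_t$ and $z\in\C$.
\begin{enumerate}[label=\alph*)]
\item If $s,t\le2$, then $U^{s,t}_{\mu,\nu}(z)=\cI[U^s_\mu,U^t_\nu](z)$. In particular $U_{\mu\boxplus\nu}=\cI[U_\mu,U_\nu]$ on all of $\C$.
\item If $s\ge1$, then $U^{s,t}_{\mu,\nu}(z)=\cJ[U^s_\mu,U^t_\nu](z)$.
\item For each $s=t>2$ the identity in a) fails for some two-point measures $\mu,\nu$ and $z=0$. The same is true of the identity in b) for each $s=t<1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main}
a) The roles of $(\mu,s)$ and $(\nu,t)$ can be exchanged, so parts a) and b) cover all $s,t\ge0$.

b) The function minimized in \eqref{eq:BCG} is the expression in braces in \eqref{eq:J}, for $\Phi=U_\mu$ and $\Psi=U_\nu$, on the curve $\omega_1=R_\mu(-g)-1/g$, $\omega_2=z-R_\mu(-g)$.

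c) For $s\ge1$ and $t>0$, the number $e^{\cJ}$ is the (quasi-)norm of the integral operator with kernel $a+b-z$ from complex $L^{s'}(\mu)$ to $L^t(\nu)$, where $1/s+1/s'=1$. See \eqref{eq:JB} and \eqref{eq:ball}.
\end{remark}

The closest earlier formulas concern untilted potentials. Arizmendi and Johnston \cite{AJ} express $U_{\mu\boxplus\nu}(z)$ as an entropic transport problem, for compact supports and large real $z$. Montanari and Saeed \cite{MoS} treat block Wishart matrices beyond the extreme edges of the spectrum. Kargin \cite{Ka}, extending Mai and Speicher \cite{MS}, obtains a geodesically convex formula at every real point for matrix-valued semicircular elements. As in \cite{Ka}, we find a critical point for $\Im z>0$, use convexity to show that it is optimal, and let $\Im z\downarrow0$.

\subsubsection{Overview of the proof of Theorem \ref{thm:main}}
In homogeneous coordinates, $\cI$ is a minimum over an orbit of $SL_2(\C)$, as in Kempf--Ness theory \cite{KN}. For $s=t=0$ the subordination points $\omega_1,\omega_2$ locate the minimum. For positive $s,t$ we use Brouwer's theorem to find $\omega_1,\omega_2$ that are the subordination points of the measures tilted by $|\lambda-\omega_1|^s$ and $|\lambda-\omega_2|^t$. Comparing $L^s$ with $L^2$ shows that this tilt is optimal, and comparing it with $L^1$ gives $\cI=\cJ$. Exponents above $2$ are reduced to $2$ by a change of density, in the spirit of Maurey's factorization theorems \cite{Ma}.

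\subsection{The formulas in finite dimension}
Let $N\ge2$, $A=\diag(a_1,\dots,a_N)$ and $B=\diag(b_1,\dots,b_N)$. The entries are independent real random variables, with laws $\mu_i$ and $\nu_j$. Let $Q$ be an independent Haar orthogonal or Haar unitary matrix, and put
\[
L_s(z)=\frac1{sN}\log\E|\det(A+QBQ^*-z)|^s,\qquad L_0(z)=\frac1N\E\log|\det(A+QBQ^*-z)| .
\]

\begin{theorem}\label{thm:finite}
There are constants $C_s$, depending only on $s$, such that the following holds for all $z\in\C$ with $\varepsilon=C_sN^{-1}\log N$. In a) and b), assume that $\mu_i,\nu_j\in\cM_s$, and let $\Phi=\frac1N\sum_iU^s_{\mu_i}$ and $\Psi=\frac1N\sum_jU^s_{\nu_j}$.
\begin{enumerate}[label=\alph*)]
\item If $0<s\le2$, then $\cI[\Phi,\Psi](z)-\varepsilon\le L_s(z)\le\cI[\Phi,\Psi](z)+\varepsilon$.
\item If $s\ge1$ and $\mu_1=\dots=\mu_N$, then $\cJ[\Phi,\Psi](z)\le L_s(z)\le\cJ[\Phi,\Psi](z)+\varepsilon$.
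\item If $s\ge-1/10$ and $A,B$ are deterministic, with empirical spectral measures $\mu_A,\mu_B$, then
\[
U_{\mu_A\boxplus\mu_B}(z)-\varepsilon\le L_s(z)\le U_{\mu_A\boxplus\mu_B}(z)+\varepsilon.
\]
\end{enumerate}
\end{theorem}

Part c) is the input for a) and b), which need it with constants independent of $A$, $B$ and $z$. Ben Arous, Bourgade and McKenna \cite[Corollary 1.11]{BBM} found the limit of $L_1$ for deterministic sequences $A,B$, under regularity assumptions on their spectra.

The order of $\varepsilon$ is optimal. Take $N=2n$, $s=1$, $z=0$, and let $A=B$ be a projection of rank $n$. The determinant is then the squared modulus of an $n\times n$ minor of $Q$, and has mean $\binom Nn^{-1}$. The measure $\mu_A\boxplus\mu_B$ is the arcsine law on $[0,2]$, with potential $-\log2$ at $0$. So the error is asymptotic to $\frac12N^{-1}\log N$.

\subsubsection{Overview of the proof of Theorem \ref{thm:finite}}
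We reveal $Q$ one dimension at a time, as in \cite{BHNY}. A Casimir estimate shows that the step from dimension $k$ to $k-1$ changes the conditional second moment by a factor of variance $O(1/k)$. This reduces c) to $s=2$. The upper bound for $s=2$ is a de Finetti reduction, in the spirit of \cite{CKR}. The lower bound follows the scheme of Gurvits's capacity induction \cite{Gu}. Our induction step needs a root of high multiplicity, which we obtain from the degree principle of Riener and Schabert \cite{RS}. Parts a) and b) then use the tilt from Theorem \ref{thm:main}.

\subsection{Organization of the paper}
Section \ref{sec:prelim} introduces capacity and balanced frames. Section \ref{sec:main} proves Theorem \ref{thm:main} and Corollary \ref{cor:sc}. Section \ref{sec:group} compares moments on the orthogonal and unitary groups, and Sections \ref{sec:det} and \ref{sec:random} prove Theorem \ref{thm:finite}. In Sections \ref{sec:group}--\ref{sec:random}, $C$ and $c$ are positive constants that depend at most on the moment exponent and may change between occurrences.

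\section{Preliminaries on capacity and balanced frames}\label{sec:prelim}

\subsection{Homogeneous coordinates}
For $\xi,v\in\C^2$ write $[\xi,v]=\xi_1v_2-\xi_2v_1$. Put $\hat w=(w,1)$ and $\hat\infty=(1,0)$, so that $[\hat w,\hat a]=w-a$. Consider upper semicontinuous functions $\phi,\psi$ on $\C^2$ that increase by $\log|c|$ when their argument is multiplied by $c$. Define
\[
\kappa(\phi,\psi)=\inf_{T\in SL_2(\C)}\Big\{\max_{|\xi|=1}\phi(T\xi)+\max_{|\xi|=1}\psi(T\xi)\Big\}.
\]

Let $\Phi$ and $\Psi$ be finite averages of functions $U^s_\rho$. Obtain $\phi$ from $\Phi$ by replacing $|w-\lambda|$ with $|[\xi,\hat\lambda]|$, and $\psi$ from $\Psi$ by replacing it with $|[\xi,\widehat{z-\lambda}]|$. Then $\phi(\hat w)=\Phi(w)$ and $\psi(\hat w)=\Psi(z-w)$. The Hermitian forms $|T^{-1}\xi|^2$ are exactly the forms $(|\xi_1-u\xi_2|^2+\delta^2|\xi_2|^2)/\delta$. The direction $\hat\infty$ can be omitted from the maxima, because $U^s_\rho(w)-\log|w|\to0$ as $w\to\infty$ vertically. Hence
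\begin{equation}\label{eq:kappaI}
\cI[\Phi,\Psi](z)=\kappa(\phi,\psi).
\end{equation}

A \emph{form} of degree $k$ is a product $p=\ell_{v_1}\cdots\ell_{v_k}$, where $\ell_v=[\cdot,v]$. We call the $v_i$ its roots, and call $p$ \emph{real-rooted} if they can be taken in $\R^2$. The zero form and real constants count as real-rooted. We identify $p$ with the polynomial $p(\hat w)$ when convenient. Put $\|p\|=\max_{|\xi|=1}|p(\xi)|$. For forms of the same degree $k$, let
\[
\cp(p,q)=\inf_{T\in SL_2(\C)}\|p\circ T\|\,\|q\circ T\|=\exp\big(k\,\kappa(\tfrac1k\log|p|,\tfrac1k\log|q|)\big).
\]
This is an infimum of continuous functions of $(p,q)$, so it is upper semicontinuous. The identity \eqref{eq:kappaI} also holds for $\phi=\frac1k\log|p|$ and $\psi=\frac1k\log|q|$, with roots at $\hat\infty$ allowed.

\begin{lemma}\label{lem:vertical}
Let each of $\Phi,\Psi$ be a finite average of functions $U^s_\rho$, or equal $\frac1k\log|p|$ for a nonzero real-rooted form of degree $k$. For real $x$ we have $\cI(x+i\eta)\ge\cI(x)$, and $\cI(x+i\eta)\to\cI(x)$ as $\eta\to0$.
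\end{lemma}

\begin{proof}
The function $\Phi(w)$ is even in $\Im w$ and nondecreasing in $|\Im w|$. Translating $w$ vertically gives $\Lambda_\Phi(u,\delta)\ge\Lambda_\Phi(\Re u,\delta)$, and likewise for $\Psi$. This proves the inequality. Since $\Lambda_\Psi(\cdot,\delta)$ is Lipschitz, $\cI$ is upper semicontinuous in $z$, which gives the limit.
\end{proof}

\subsection{Balanced frames}
Let $\fm,\fn$ be probability measures on $\C^2\setminus\{0\}$ that integrate $\log|v|$. The function $\phi_\fm(\xi)=\int\log|[\xi,v]|\,\fm(dv)$ is plurisubharmonic. A basis $(\alpha,\beta)$ of $\C^2$ is a \emph{balanced frame} for $(\fm,\fn)$ if the functions
\begin{equation}\label{eq:xy}
x(v)=\frac{[\beta,v]}{[\alpha,v]}\in L^\infty(\fm),\qquad y(w)=\frac{[\alpha,w]}{[\beta,w]}\in L^\infty(\fn)
\end{equation}
have mean zero and $\|x\|_2\|y\|_2\le1$. For two forms, we use the empirical measures of their roots.

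\begin{lemma}\label{lem:frame}
If $(\alpha,\beta)$ is balanced, there is $T\in SL_2(\C)$ such that for all unit vectors $\xi,\xi'$,
\begin{equation}\label{eq:L2frame}
\int\Big|\frac{[T\xi,v]}{[\alpha,v]}\Big|^2\fm(dv)\int\Big|\frac{[T\xi',w]}{[\beta,w]}\Big|^2\fn(dw)\le|[\alpha,\beta]|^{-2}.
\end{equation}
Moreover $\kappa(\phi_\fm,\phi_\fn)=\phi_\fm(\alpha)+\phi_\fn(\beta)-\log|[\alpha,\beta]|$.
\end{lemma}

\begin{proof}
Both claims are invariant under rescaling $\alpha,\beta$ and under $SL_2(\C)$. So we may assume that $(\alpha,\beta)$ is the standard basis and $\|x\|_2,\|y\|_2\le1$. With $T=1$, the first integral is $|\xi_1|^2+\|x\|_2^2|\xi_2|^2\le1$, and similarly for the second. By Jensen's inequality, the maxima of $\phi_\fm$ and $\phi_\fn$ on the unit sphere are attained at $\alpha$ and $\beta$.

It remains to show that $T=1$ is optimal. By polar decomposition, consider $T=e^Z$ with $Z$ Hermitian and traceless. The function
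\[
F(\tau)=\max_{|\xi|=1}\phi_\fm(e^{\tau Z}\xi)+\max_{|\xi|=1}\phi_\fn(e^{\tau Z}\xi)
\]
is subharmonic on $\C$ and depends only on $\Re\tau$, so it is convex. Since $x,y$ are bounded and centred, for small real $\tau$,
\[
F(\tau)\ge\phi_\fm(e^{\tau Z}\alpha)+\phi_\fn(e^{\tau Z}\beta)=F(0)+\tau(Z_{11}+Z_{22})+O(\tau^2).
\]
The linear term vanishes, so convexity gives $F(1)\ge F(0)$.
\end{proof}

We regard measures on $\C\cup\{\infty\}$ as measures on $\C^2$ through $w\mapsto\hat w$.

\begin{lemma}\label{lem:fixed}
Let $\eta>0$, let $\fm$ be supported in $\{\Im a\le0\}$, and let $\fn$ be supported in $\{\Im c\ge\eta\}\cup\{\infty\}$, with $\epsilon=\fn(\{\infty\})<1$. Consider the system
\begin{equation}\label{eq:system}
\int\frac{\fm(da)}{\alpha-a}=\frac1{\alpha-\beta}=\int_\C\frac{\fn(dc)}{c-\beta},\qquad\Im\alpha\ge\eta,\quad\Im\beta\le0.
\end{equation}
\begin{enumerate}[label=\alph*)]
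\item For any solution, $(\hat\alpha,\hat\beta)$ is balanced, and $\epsilon|\alpha-\beta|^2\int|\alpha-a|^{-2}\fm(da)\le1$.
\item If $\fm,\fn$ have finite support, there is a unique solution. It depends analytically on the weights and on the finite atoms.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf a)} We have $1-x=\frac{\alpha-\beta}{\alpha-a}$ and $1-y=\frac{\alpha-\beta}{c-\beta}$, so $x,y$ are bounded and centred. Taking imaginary parts in \eqref{eq:system} gives
\[
1+\|x\|_2^2\le\frac{\Im(\alpha-\beta)}{\Im\alpha},\qquad1+\|y\|_2^2\le\frac{\Im(\alpha-\beta)}{\eta-\Im\beta}.
\]
Hence $\|x\|_2^2\|y\|_2^2\le\frac{-\Im\beta}{\Im\alpha}\cdot\frac{\Im\alpha-\eta}{\eta-\Im\beta}\le1$. The function $1-y$ has mean one and vanishes on a set of mass $\epsilon$. So $\|y\|_2^2\ge\epsilon/(1-\epsilon)$, and therefore $\epsilon(1+\|x\|_2^2)\le1$.

{\bf b)} The first equation defines $\beta$ as a rational function of $\alpha$, finite at infinity and without poles in the upper half-plane $\C^+$. For $\alpha\in\C^+$, the map $a\mapsto(\alpha-a)^{-1}$ sends the lower half-plane to a disc. Discs are convex, so $\Im\beta\le0$. In the same way, the second equation defines $\alpha$ as a function of $\beta$, holomorphic near $\{\Im\beta\le0\}$, with $\Im\alpha\ge\eta$ on that set. The composition maps $\{\Im\alpha>\eta/2\}$ into a compact subset of itself. By the Schwarz--Pick lemma it has a unique fixed point, where its derivative has modulus less than one. The implicit function theorem gives analyticity.
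\end{proof}

\section{Variational formulas for the annealed potential (Proof of Theorem \ref{thm:main})}\label{sec:main}

We use the following facts about arbitrary probability measures $\mu,\nu$ on $\R$ \cite{BV,Bi,BB}. The operation $\boxplus$ is weakly continuous. There are holomorphic functions $\omega_1,\omega_2$ on $\C^+$ with $\Im\omega_j(z)\ge\Im z$, with $\omega_j(iy)/(iy)\to1$ as $y\to\infty$, and with
\begin{equation}\label{eq:sub}
G_{\mu\boxplus\nu}(z)=G_\mu(\omega_1)=G_\nu(\omega_2)=\frac1{z-\omega_1-\omega_2}.
\end{equation}

For fixed $z\in\C^+$, the subordination points $\omega_1,\omega_2$ depend continuously on $(\mu,\nu)$. Indeed, along a weakly convergent sequence they stay bounded, since otherwise tightness would force $G_{\mu\boxplus\nu}(z)=0$. Any limit point solves the last two equations in \eqref{eq:sub}. These equations have only one solution: they make $\omega_1$ a fixed point of $w\mapsto z+h_\nu(z+h_\mu(w))$, where $h_\rho(w)=-1/G_\rho(w)-w$, and this self-map of $\C^+$ is not the identity.

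Let $\fm=\mu$, and let $\fn$ be the image of $\nu$ under $b\mapsto z-b$. Then $(\omega_1,z-\omega_2)$ solves \eqref{eq:system} with $\eta=\Im z$. Thus
\begin{equation}\label{eq:subframe}
(\hat\omega_1,\widehat{z-\omega_2})\ \text{ is a balanced frame for }(\fm,\fn).
\end{equation}
By conjugation, it is enough from now on to consider $\Im z\ge0$.

\begin{lemma}\label{lem:zero}
If $\mu,\nu\in\cM_0$, then $\mu\boxplus\nu\in\cM_0$ and $U_{\mu\boxplus\nu}=\cI[U_\mu,U_\nu]$ on $\C$. On $\C^+$,
\begin{equation}\label{eq:action}
U_{\mu\boxplus\nu}(z)=U_\mu(\omega_1)+U_\nu(\omega_2)-\log|\omega_1+\omega_2-z|.
\end{equation}
\end{lemma}

\begin{proof}
The identity \eqref{eq:action} is the usual integrated form of \eqref{eq:sub}; we check it for unbounded supports. Call its right side $V(z)$, and put $\rho=\mu\boxplus\nu$. By \eqref{eq:sub}, $2\partial_zV=-G_\rho$, so
\[
V(z)-V(iy)=\int\log\Big|\frac{z-\lambda}{iy-\lambda}\Big|\,\rho(d\lambda).
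\]
Dominated convergence gives $V(iy)-\log y\to0$. Take $z=i$, add $\log y$ to both sides, and let $y\to\infty$. Monotone convergence gives $U_\rho(i)=V(i)<\infty$. Hence $\rho\in\cM_0$ and $V=U_\rho$ on $\C^+$.

Now \eqref{eq:kappaI}, \eqref{eq:subframe} and Lemma \ref{lem:frame} give $U_\rho=\cI$ on $\C^+$. For real $x$, use Lemma \ref{lem:vertical} and $U_\rho(x+i\eta)\downarrow U_\rho(x)$.
\end{proof}

Write $\mu^\omega$ for the probability measure proportional to $|\lambda-\omega|^s\mu(d\lambda)$, with $\mu^\infty=\mu$. Define $\nu^\omega$ in the same way, with exponent $t$.

\begin{lemma}\label{lem:tilt}
Let $s,t\in[0,2]$ and $z\in\C^+$. Let $\Phi=\frac1N\sum_iU^s_{\mu_i}$ and $\Psi=\frac1N\sum_jU^t_{\nu_j}$, where $N\ge1$, $\mu_i\in\cM_s$ and $\nu_j\in\cM_t$. There are points $\omega_1,\omega_2$ that are the subordination points at $z$ of the measures $\mu'=\frac1N\sum_i\mu_i^{\omega_1}$ and $\nu'=\frac1N\sum_j\nu_j^{\omega_2}$. They satisfy
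\begin{equation}\label{eq:S}
\cI[\Phi,\Psi](z)\le S:=\Phi(\omega_1)+\Psi(\omega_2)-\log|\omega_1+\omega_2-z|.
\end{equation}
\end{lemma}

\begin{proof}
The set $\mathbb D=\{\Im\omega\ge\Im z\}\cup\{\infty\}$ is a closed disc in the Riemann sphere. The pair $(\mu',\nu')$ depends continuously on $(\omega_1,\omega_2)\in\mathbb D^2$, and hence so do its subordination points. Brouwer's theorem gives a fixed point. It is finite because subordination points are finite.

Let $(\alpha,\beta)$ be the frame \eqref{eq:subframe} for $\mu',\nu'$. For $0<s\le2$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\phi(\xi)-\phi(\alpha)=\frac1{sN}\sum_i\log\int\Big|\frac{[\xi,\hat\lambda]}{[\alpha,\hat\lambda]}\Big|^sd\mu_i^{\omega_1}\le\frac12\log\int\Big|\frac{[\xi,\hat\lambda]}{[\alpha,\hat\lambda]}\Big|^2d\mu'.
\end{equation}
The resulting bound also holds for $s=0$, and there is a matching bound for $\psi(\xi)-\psi(\beta)$. Now \eqref{eq:S} follows from \eqref{eq:kappaI} and \eqref{eq:L2frame}.
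\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} a)]
For $s>0$, any $\mu'$ with $H(\mu'|\mu)<\infty$ lies in $\cM_0$. The Gibbs variational principle states that
\begin{equation}\label{eq:gibbs}
U^s_\mu(w)=\max_{\mu'}\{U_{\mu'}(w)-s^{-1}H(\mu'|\mu)\}.
\end{equation}
Unless $\mu=\delta_w$, the maximizer is $\mu^w$, which has finite entropy because $\mu\in\cM_s$. Since $\cI$ is monotone in $\Phi$ and $\Psi$, Lemma \ref{lem:zero} gives $U^{s,t}_{\mu,\nu}\le\cI[U^s_\mu,U^t_\nu]$ everywhere.

For $z\in\C^+$, apply Lemma \ref{lem:tilt} with $N=1$. By \eqref{eq:action} and \eqref{eq:gibbs}, the pair $(\mu^{\omega_1},\nu^{\omega_2})$ gives the value $S$ in \eqref{eq:annealed}. Hence
\begin{equation}\label{eq:allequal}
U^{s,t}_{\mu,\nu}(z)=\cI(z)=S.
\end{equation}

Now let $x\in\R$, and let $(\mu_\eta,\nu_\eta)$ be this pair for $z=x+i\eta$. If $\mu$ is a point mass, then $\mu_\eta=\mu$. Otherwise $d\mu^\omega/d\mu$ is continuous in $\omega$ on the whole Riemann sphere, and is bounded by a multiple of $1+|\lambda|^s$. So along a sequence $\eta\downarrow0$, the pair converges to some $(\mu_0,\nu_0)$ with dominated densities. By \eqref{eq:action} and the continuity of the subordination points, for each $y>0$,
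\[
\limsup_\eta U_{\mu_\eta\boxplus\nu_\eta}(x+i\eta)\le\lim_\eta U_{\mu_\eta\boxplus\nu_\eta}(x+iy)=U_{\mu_0\boxplus\nu_0}(x+iy).
\]
Let $y\downarrow0$. Lower semicontinuity of entropy and Lemma \ref{lem:vertical} give $U^{s,t}_{\mu,\nu}(x)\ge\cI(x)$.
\end{proof}

For $s>0$ and $\Phi=U^s_\mu$, define the compact convex set
\[
\cB_s(\mu)=\{\beta\in\C^2:|[\xi,\beta]|\le e^{\phi(\xi)}\text{ for all }\xi\}.
\]
For $\beta=\widehat{z-\omega_2}$, we have $\inf_{\omega_1}\{\Phi(\omega_1)-\log|[\hat\omega_1,\beta]|\}=\log\max\{r\ge0:r\beta\in\cB_s(\mu)\}$. The direction $\hat\infty$ adds nothing: either $\mu=\delta_a$ and the set lies in $\C\hat a$, or the set is the unit ball of a norm and we approach $\infty$ vertically. Therefore
\begin{equation}\label{eq:JB}
\cJ[U^s_\mu,\Psi](z)=\max_{\beta\in\cB_s(\mu)}\psi(\beta).
\end{equation}
For $s\ge1$, the Hahn--Banach theorem gives
\begin{equation}\label{eq:ball}
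\cB_s(\mu)=\Big\{\int\hat\lambda\,h(\lambda)\,\mu(d\lambda):\|h\|_{L^{s'}(\mu)}\le1\Big\}.
\end{equation}

\begin{lemma}\label{lem:IJ}
Let $\Phi,\Psi$ be as in Lemma \ref{lem:tilt}, with $s\in[1,2]$ and all $\mu_i$ equal to $\mu$. Then $\cI[\Phi,\Psi]=\cJ[\Phi,\Psi]$ on $\C$.
\end{lemma}

\begin{proof}
For $T\in SL_2(\C)$ and $\beta\in\cB_s(\mu)$, we have $\log|T^{-1}\beta|=\max_{|\xi|=1}\log|[T\xi,\beta]|\le\max_{|\xi|=1}\phi(T\xi)$. With \eqref{eq:JB}, this gives $\cJ\le\cI$.

For $z\in\C^+$, take the frame $(\alpha,\beta)$ in the proof of Lemma \ref{lem:tilt}. Since $x$ is centred and $s\ge1$, the equality in \eqref{eq:jensen} gives $\phi(\sigma\alpha+\tau\beta)\ge\phi(\alpha)+\log|\sigma|$. So $e^{\phi(\alpha)}\beta/[\alpha,\beta]\in\cB_s(\mu)$, and $\cJ\ge S\ge\cI$. By \eqref{eq:JB}, $\cJ$ is upper semicontinuous in $z$. Lemma \ref{lem:vertical} therefore extends $\cJ\ge\cI$ to real $z$.
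\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} b)]
It suffices to treat $t=0$. For $t>0$, exchange the supremum over $\nu'$ in \eqref{eq:annealed} with the one over $\omega_2$ in \eqref{eq:J}, and use \eqref{eq:gibbs}. For $s\in[1,2]$, the claim follows from a) and Lemma \ref{lem:IJ}.

Let $s>2$, and let $\varrho\ge0$ range over the functions of norm one in $L^{s/(s-2)}(\mu)$. By H\"older's inequality, $\varrho\mu$ is a multiple of a measure in $\cM_2$. The formula for exponent $2$ applies to it, since normalizing shifts both sides by the same constant. We have
\begin{equation}\label{eq:density}
\cB_s(\mu)=\bigcup_\varrho\cB_2(\varrho\mu),\qquad\frac1sH(\mu'|\mu)=\inf_\varrho\frac12H(\mu'|\varrho\mu).
\end{equation}
The first identity follows from \eqref{eq:ball}, because the unit ball of $L^{s'}(\mu)$ consists of the products $\varrho^{1/2}h$ with $\|h\|_{L^2(\mu)}\le1$. For the second, $H(\mu'|\varrho\mu)<\infty$ implies $\int\log^+\varrho\,d\mu'<\infty$, and so $H(\mu'|\mu)<\infty$. Then use $H(\mu'|\varrho\mu)=H(\mu'|\mu)-\int\log\varrho\,d\mu'$ and $\max_\varrho\int\log\varrho\,d\mu'=(1-\frac2s)H(\mu'|\mu)$. Taking the supremum over $\varrho$ in the formula for exponent $2$ proves the claim.
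\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} c)]
By a) and b), it suffices to find examples with $\cJ<\cI$. Let $z=0$, let $\mu$ be uniform on $\{-1,1\}$, and let $\nu$ have weights proportional to $(1+\lambda^2)^{-s/2}$ on $\{-2,\frac12\}$. For $s>0$, after adding constants to $\phi$ and $\psi$,
\[
e^{\phi(\xi)}=\big\|([\xi,v_i])_{i=1,2}\big\|_{\ell^s},\qquad e^{\psi(\xi)}=\big\|([\xi,w_j])_{j=1,2}\big\|_{\ell^s}.
\]
Here $(v_1,v_2)$ and $(w_1,w_2)$ are real orthonormal bases. The matrix $K=([v_i,w_j])$ is orthogonal, and all its entries have modulus less than one.

Let $s>2$. The Riesz--Thorin theorem gives $e^\cJ=\|K\|_{\ell^{s'}\to\ell^s}<1$. On the other hand, $|T^{-1}v_1||T^{-1}v_2|\ge1$ for $T\in SL_2(\C)$, and likewise for the $w_j$. Hence $e^\cI\ge1$.

Let $0<s<1$. Then $\cB_s(\mu)\subset\{h_1v_1+h_2v_2:|h_i|\le1\}$, so $e^\cJ\le2^{1/s}$. Let $\fm,\fn$ be uniform on the two bases. The frame $(\hat i,\widehat{-i})$ is balanced for them, and gives $\kappa(\phi_\fm,\phi_\fn)=-\log2$. The AM--GM inequality then yields $e^\cI\ge2^{2/s-1}>2^{1/s}$. For $s=0$, the same frame shows that $\cI$ is finite, while $\cJ=-\infty$.
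\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sc}]
Let $z\in\C^+$ and $E(g)=\frac12\Re g^2+U^t_\nu(z+g)$. This function is subharmonic, and tends to $-\infty$ as $|\Im g|\to\infty$, locally uniformly in $\Re g$. Hence $\sup_{g_2}E(g_1+ig_2)$ is convex in $g_1$.

Take $\omega_1,\omega_2,\nu'$ from Lemma \ref{lem:tilt}, and let $g=G_{\mu_{\rm sc}}(\omega_1)=G_{\nu'}(\omega_2)$. For the semicircle law, $\omega_1=-g-1/g$ and $U_{\mu_{\rm sc}}(\omega_1)=\frac12\Re g^2-\log|g|$. So $\omega_2=z+g$, the point $g$ is critical for $E$, and $E(g)=S$. Also $\int|\omega_2-\lambda|^{-2}d\nu'=\Im g/\Im\omega_2\le1$. As in \eqref{eq:jensen}, for real $\tau$,
\[
U^t_\nu(\omega_2+i\tau)-U^t_\nu(\omega_2)\le\frac12\log\Big(1+(2\tau\Im\omega_2+\tau^2)\frac{\Im g}{\Im\omega_2}\Big)\le\tau\Im g+\frac{\tau^2}2.
\]
Thus $g$ maximizes $E$ on its vertical line. The convex function above is therefore touched from below at $\Re g$ by a function with zero derivative, and has its minimum there. By \eqref{eq:allequal}, this proves the claim on $\C^+$.

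The right side of the claimed formula is upper semicontinuous in $z$, and its value at $x+i\eta$ is at least its value at $x$. With Lemma \ref{lem:vertical}, this gives the case of real $z$.
\end{proof}

\section{Comparison of moments for products of two minors}\label{sec:group}

Let $\Gamma_k$ be $SO(k)$ for all $k$, or $U(k)$ for all $k$, with Haar measure. Let $\cP_k$ be the linear span of the products of two minors of $Q\in\Gamma_k$, including the empty minor $1$. These are the matrix coefficients of $\mathcal R=\bigwedge(\C^k)\otimes\bigwedge(\C^k)$. For the standard representation theory used below, see \cite{Kn}.

\begin{proposition}\label{prop:moments}
If $N\ge2$, $s\ge-1/10$ and $0\ne f\in\cP_N$, then $\E|f|^s\le N^C\|f\|_2^s$.
\end{proposition}

\begin{lemma}\label{lem:fourier}
Let $k\ge5$ and $f\in\cP_k$ with $\|f\|_2=1$. Let $\pi$ be a nontrivial irreducible representation of $\Gamma_k$ on spherical harmonics of total degree at most $4$, on the unit sphere of $\R^k$ or $\C^k$ respectively. Then $\|\E[|f|^2\pi]\|_{\rm HS}\le Ck^{-1/2}$.
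\end{lemma}

\begin{proof}
Let $(X_a)$ be an orthonormal basis of the Lie algebra for the inner product $\Tr(X^*Y)$. For an irreducible representation $\sigma$ on $V_\sigma$, write $d_\sigma$ for its dimension and $c_\sigma$ for the scalar $-\sum_a\sigma(X_a)^2$. The value of $c_\pi$ is $\frac12n(n+k-2)$ in degree $n$ for $SO(k)$, and $\sum_{j=1}^2n_j(n_j+k-1)$ in bidegree $(n_1,n_2)$ for $U(k)$. So $c_\pi\ge(k-1)/2$.

\emph{Step 1: product vectors.} Let $\sigma$ occur in $\mathcal R$ or $\overline{\mathcal R}$. Let $P$ project $V_\sigma\otimes V_\pi$ onto its components with Casimir value at most $c_\sigma$. We claim that for unit vectors $v,h$,
\begin{equation}\label{eq:markov}
\|P(v\otimes h)\|^2\le64/k.
\end{equation}
The operator $\Omega=-\sum_a\sigma(X_a)\otimes\pi(X_a)$ equals $(c_\tau-c_\sigma-c_\pi)/2$ on a component $\tau$. Define $Y$ in the Lie algebra by $\Tr(Y^*X)=\langle h,-i\pi(X)h\rangle$. We have $\|\pi(X)\|\le4\|X\|$. Taking for $X$ the polar part of $Y$ shows that $Y$ has trace norm $\|Y\|_1\le4$. On $\bigwedge(\C^k)$, the eigenvalues of $Y$ are sums of subsets of its eigenvalues on $\C^k$. Hence
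\[
|\langle v\otimes h,\Omega\,v\otimes h\rangle|=|\langle v,\sigma(Y)v\rangle|\le2\|Y\|_1\le8.
\]
The largest Casimir value in $V_\sigma\otimes V_\pi$ occurs on the product of the highest weight vectors, so $\Omega\le8$. Thus $8-\Omega$ is nonnegative, has mean at most $16$ in the state $v\otimes h$, and is at least $8+c_\pi/2\ge k/4$ on the range of $P$. Markov's inequality gives \eqref{eq:markov}.

\emph{Step 2: one pair of components.} Let $f_\sigma=\Tr(K_1\sigma)$ and $f'_\tau=\Tr(K_2\tau)$ be isotypic components of $f$ and $\bar f$. Thus $\|f_\sigma\|_2=d_\sigma^{-1/2}\|K_1\|_{\rm HS}$, and similarly for $f'_\tau$. For a matrix $K_3$ with $\|K_3\|_{\rm HS}=1$,
\[
\E[f_\sigma f'_\tau\Tr(K_3\pi)]=\sum_I\langle I,(K_1\otimes K_2\otimes K_3)I\rangle,
\]
where $I$ runs over an orthonormal basis of the invariants in $V_\sigma\otimes V_\tau\otimes V_\pi$. By symmetry assume $c_\tau\le c_\sigma$. By Schur's lemma, $I$ is $d_\tau^{-1/2}$ times an isometric embedding of $\overline{V_\tau}$ in $V_\sigma\otimes V_\pi$. So \eqref{eq:markov} gives $|\langle I,v\otimes v'\otimes h\rangle|^2\le64/(kd_\tau)$ for all unit vectors $v,v',h$. Expanding in singular vectors of $K_2$ and $K_3$, we get
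\[
\|(1\otimes K_2\otimes K_3)I\|\le8k^{-1/2}\|f'_\tau\|_2.
\]
Schur's lemma also gives $\|(K_1^*\otimes1\otimes1)I\|=\|f_\sigma\|_2$. Hence each term of the sum has modulus at most $8k^{-1/2}\|f_\sigma\|_2\|f'_\tau\|_2$.

\emph{Step 3: summation.} Tensoring an irreducible representation with $\C^k$ or its dual is multiplicity free, and changes the highest weight by $0$ or $\pm e_i$. A dominant weight with bounded coordinates has a bounded number of such dominant neighbours. The representation $\pi$ lies in a product of at most four of these factors, so $\sigma\otimes\pi$ and $\tau\otimes\pi$ have at most $C$ irreducible summands. Each $\sigma$, and each $\tau$, therefore occurs in at most $C$ triples $(\sigma,\tau,I)$. The Cauchy--Schwarz inequality gives $|\E[|f|^2\Tr(K_3\pi)]|\le Ck^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:sphere}
Let $\rho$ be a polynomial of degree at most $4$ that is nonnegative with mean one on the unit sphere of $\R^d$, $d\ge2$. For $t\ge-1/20$ we have $\E\rho^t\le1+C\operatorname{Var}\rho$, with $C$ independent of $d$.
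\end{lemma}

\begin{proof}
For each $r>2$, polynomials of degree at most $4$ on the sphere satisfy $\|P\|_r\le C_r\|P\|_2$, uniformly in $d$ \cite{Du}. By H\"older's inequality, their $L^r$ norms for any two fixed $r>0$ are comparable.

On a great circle, $\rho$ is a constant times at most eight factors $|e^{i\theta}-z_j|$. By H\"older's inequality, the average of $(\max\rho/\rho)^{1/10}$ over the circle is at most $C$. Apply this to the great circle through two independent uniform points. It gives $\E\rho^{-1/10}\,\E\rho^{1/10}\le C$, so $\E\rho^{-1/10}\le C$. Finally,
\[
\rho^t\le1+t(\rho-1)+C(\rho-1)^2(1+\rho^t),
\]
and the last term has mean at most $C\|\rho-1\|_4^2\,\|1+\rho^t\|_2\le C\operatorname{Var}\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:moments}]
Let $f\in\cP_k$ with $\|f\|_2=1$, and let $Q_1,Q_2$ be independent Haar elements of $\Gamma_k$. By the Cauchy--Binet formula, $\tilde f(Q')=f(Q_1\diag(Q',1)Q_2)$ lies in $\cP_{k-1}$. Put $\rho=\|\tilde f\|_2^2$ and $F_\pi=\E[|f|^2\pi^*]$. Averaging the Fourier series of $|f|^2$ over $\Gamma_{k-1}$ gives
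\[
\rho=\sum_\pi d_\pi\langle e_\pi,\pi(Q_2)F_\pi\pi(Q_1)e_\pi\rangle.
\]
The sum is over the irreducible spaces of spherical harmonics, and $e_\pi$ is a unit vector spanning the $\Gamma_{k-1}$-fixed line. The weights of $\mathcal R\otimes\overline{\mathcal R}$ have coordinates bounded by $4$ for $SO(k)$ and by $2$ for $U(k)$. So only total degrees at most $4$ occur.

Given $Q_2$, the variable $\rho$ is thus a nonnegative polynomial of degree at most $4$ in $Q_1e_k$, with mean one. By Schur orthogonality and Lemma \ref{lem:fourier},
\[
\E(\rho-1)^2=\sum_{\pi\ne1}\|F_\pi\|_{\rm HS}^2\le C/k.
\]
For $k\le4$ this bound holds because $\cP_k$ is finite-dimensional. Lemma \ref{lem:sphere} gives $\E\rho^{s/2}\le1+C/k$. Hence the best constants $K_k$ in $\E|f|^s\le K_k\|f\|_2^s$ satisfy $K_k\le(1+C/k)K_{k-1}$. Iterating down to the trivial group gives $K_N\le N^C$.
\end{proof}

\section{Deterministic matrices (Proof of Theorem \ref{thm:finite} c)}\label{sec:det}

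For forms $p=\prod_{i\le k}\ell_{v_i}$ and $q=\prod_{j\le k}\ell_{w_j}$, define
\begin{equation}\label{eq:f}
f(Q)=\det\big([w_j,v_i]\,Q_{ij}\big)_{i,j\le k},\qquad M(p,q)=\E|f|^2.
\end{equation}
If $v_i=\hat a_i$ and $w_j=\widehat{z-b_j}$, then $|f|=|\det(A+QBQ^*-z)|$. The function $f$ is linear in each $v_i$ and each $w_j$, and is invariant under $SL_2(\C)$ acting on all of them. The law of $|f|$ depends only on $p$ and $q$, and is the same under $O(k)$ and $SO(k)$. The matrix in \eqref{eq:f} has the form $D_1QD_2-D_3QD_4$ with $D_i$ diagonal, so Laplace expansion shows that $f\in\cP_k$.

\begin{proposition}\label{prop:second}
If real-rooted forms $p,q$ of degree $N\ge2$ have a balanced frame, then
\[
N^{-C}\cp(p,q)^2\le M(p,q)\le N^C\cp(p,q)^2.
\]
\end{proposition}

We first normalize. Rescale so that $[\alpha,\beta]=1$ and $|[\alpha,v_i]|=|[\beta,w_j]|=1$. Then $\cp(p,q)=1$ by Lemma \ref{lem:frame}. Let $X=\diag(x_i)$ and $Y=\diag(y_j)$ hold the values \eqref{eq:xy} at the roots. The identity $[v,w]=[\alpha,v][\beta,w]-[\alpha,w][\beta,v]$ gives
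\begin{equation}\label{eq:XY}
|f|=|\det(1-XQYQ^*)|,\qquad|[w_i,w_j]|=|y_i-y_j|.
\end{equation}
If $X=0$, the proposition is trivial. Otherwise we can rescale further so that $\|x\|_2=1\ge\|y\|_2$. The Hermitian form $\frac1N\sum_i|[\xi,v_i]|^2$ then has a real matrix of determinant one, and makes $(\alpha,\beta)$ orthonormal. After a change of coordinates in $SL_2(\R)$, the frame is orthonormal for the standard form, and
\begin{equation}\label{eq:normal}
\frac1N\sum_iv_iv_i^{\mathsf T}=1,\qquad\frac1N\sum_jw_jw_j^{\mathsf T}\preceq1,\qquad\|p\|=\|q\|=\cp(p,q)=1.
\end{equation}
In particular $|w_j|\le\sqrt N$.

\subsection{Upper bound on the second moment}
\begin{proof}[Proof of the upper bound in Proposition \ref{prop:second}]
For a list $\mathbf v$ of $k$ real vectors, let $\rho(\mathbf v)$ be the average of $v_1v_1^{\mathsf T}\otimes\dots\otimes v_kv_k^{\mathsf T}$ over all orderings. Let $Z$ have density proportional to $e^{-\Tr Z}$ on the real positive definite $2\times2$ matrices, and put
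\[
\mathcal N(\mathbf v)=\frac1{k!}\E\prod_i\langle v_i,Zv_i\rangle.
\]
For $Z_0\succeq0$ and $\tau>0$, the density of $Z+\tau Z_0$ is at most $e^{\tau\Tr Z_0}$ times that of $Z$. Differentiating the resulting inequality at $\tau=0$ gives
\[
\frac1k\sum_i\mathcal N(\mathbf v\setminus v_i)\,v_iv_i^{\mathsf T}\preceq\mathcal N(\mathbf v).
\]
Since $\rho(\mathbf v)=\frac1k\sum_iv_iv_i^{\mathsf T}\otimes\rho(\mathbf v\setminus v_i)$, induction gives $\rho(\mathbf v)\preceq\mathcal N(\mathbf v)$. For both lists in \eqref{eq:normal}, the AM--GM inequality gives $\mathcal N\le\E(\Tr Z)^N/N!=\binom{N+2}2$.

By multilinearity and symmetry, $M=\Tr(\mathcal E\,\rho(\mathbf v)\otimes\rho(\mathbf w))$ for an operator $\mathcal E\succeq0$ that does not depend on the vectors. So $M\le\binom{N+2}2^2\Tr\mathcal E$. The trace is the sum of $\E|f|^2$ over all choices $v_i,w_j\in\{e_1,e_2\}$. The nonzero terms correspond to the minors $\Delta$ of $Q$. For each of them, $\pm f$ is the product of $\Delta$ and its complementary minor, so $|f|=|\Delta|^2$. A minor of size $j$ has $\E|\Delta|^2=\binom Nj^{-1}$, so Proposition \ref{prop:moments} gives $\E|\Delta|^4\le N^C\binom Nj^{-2}$. There are $\binom Nj^2$ such minors, and hence $\Tr\mathcal E\le N^C$.
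\end{proof}

\subsection{Lower bound on the second moment}
For a form $p$ of degree $k$, let $D_wp=\frac1k(w_1\partial_1+w_2\partial_2)p$ be its polar derivative. For real $w$, this preserves real-rootedness by Rolle's theorem. For $r=\prod_j\ell_{w_j}$, let $D_r$ be the composition of the $D_{w_j}$. It is a fixed multiple of $r(\partial_2,-\partial_1)$, so it is linear in $r$.

\begin{lemma}\label{lem:Mstep}
If $p,q$ are real-rooted of degree $k\ge2$ and $w$ is a real root of $q$, then $M(p,q)\ge M(D_wp,q/\ell_w)$.
\end{lemma}

\begin{proof}
By invariance, homogeneity and continuity, assume that $w=w_k=\hat\infty$, that $v_i=\hat a_i$, and that the other roots of $q$ are $\hat c_j$. Multiply the matrix in \eqref{eq:f} by $Q^*$ on the left. This shows that $|f|=|\det(\diag(c_j)-A')|$, where $A'$ is the upper left corner of $Q^*AQ$ of size $k-1$. Given the last column $u$ of $Q$, the law of $A'$ is invariant under conjugation. Its characteristic polynomial is $\sum_i|u_i|^2p_i$, where $p_i=p/\ell_{v_i}$. Thus
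\[
M(p,q)=\E\,M\Big(\sum_i|u_i|^2p_i,\ q/\ell_w\Big).
\]
On monic polynomials, $M(\cdot,q/\ell_w)$ is a symmetric polynomial of degree at most two in each real root. It therefore has degree at most two in the coefficients. So on real-rooted forms it agrees with a quadratic form $\mathcal Q$. The weights $|u_i|^2$ are exchangeable with sum one, which gives
\[
M(p,q)=\mathcal Q(D_wp)+\frac{\operatorname{Var}|u_1|^2}{k-1}\sum_{i<j}\mathcal Q(p_i-p_j).
\]
Each $p_i-p_j=(a_i-a_j)\,\xi_2\,p/(\ell_{v_i}\ell_{v_j})$ is real-rooted, so $\mathcal Q(p_i-p_j)\ge0$.
\end{proof}

\begin{lemma}\label{lem:capstep}
If $p,q$ are nonzero and real-rooted of degree $k$, and $w$ is a real root of $q$ of multiplicity $m\ge27$, then $\cp(D_wp,q/\ell_w)\ge e^{-8/m}\cp(p,q)$.
\end{lemma}

\begin{proof}
We may assume $p(w)\ne0$. To see this, take coordinates in which all roots are finite, and let $q_x$ be the translate of $q$ by $x$. By Lemma \ref{lem:zero}, $\frac1k\log\cp(p,q_x)$ equals $U_\rho(x)$ plus a constant, for a measure $\rho$ on $\R$. The Poisson integrals $U_\rho(i\eta)$ of this function are at least $U_\rho(0)$. So $\limsup_{x\to0,\,x\ne0}\cp(p,q_x)\ge\cp(p,q)$. By upper semicontinuity of capacity, the claim for these translates implies the claim for $q$.

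Now take $w=\hat\infty$ and $p$ monic, so that $D_wp=p'/k$. If $m=k$, the two capacities are equal by Lemma \ref{lem:frame}, with $\alpha=\hat\infty$ and $\beta$ at the mean of the roots of $p$. Let $m<k$, and let $q_\eta$ be $q$ with its finite roots shifted by $i\eta$, where $\eta>0$. By Lemma \ref{lem:vertical} and upper semicontinuity, it suffices to prove the inequality for $q_\eta$.

For $\theta\in[0,1]$ put $n=k-\theta$. Let $n\fm$ give weight $1-\theta$ to each root $a$ of $p$ and weight $\theta$ to each root $a'$ of $p'$. Let $n\fn$ give weight one to each finite root of $q_\eta$ and weight $m-\theta$ to $\infty$. Let $(\alpha,\beta)$ solve \eqref{eq:system}, and put
\[
\Theta(\theta)=(1-\theta)\log|p(\alpha)|+\theta\log|p'(\alpha)/k|+\log|q_\eta(\beta)|-n\log|\alpha-\beta|.
\]
By Lemma \ref{lem:frame}, $e^{\Theta(0)}=\cp(p,q_\eta)$ and $e^{\Theta(1)}=\cp(D_wp,q_\eta/\ell_w)$. Write $\gamma=p'/p$ and $\zeta=\gamma'/\gamma^2$, both evaluated at $\alpha$. The first equation in \eqref{eq:system} reads $\gamma(1+\theta\zeta)=n/(\alpha-\beta)$. The system also says that the expression defining $\Theta$ is stationary in $\alpha$ and $\beta$. Hence
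\begin{equation}\label{eq:Theta}
\Theta'(\theta)=\log|\gamma(\alpha-\beta)/k|=\log(n/k)-\log|1+\theta\zeta|.
\end{equation}

It remains to bound $\zeta$. Put $S=\sum_a|\alpha-a|^{-2}$, $S'=\sum_{a'}|\alpha-a'|^{-2}$ and $\sigma=\sqrt S/|\gamma|$, so that $|\zeta|\le\sigma^2$. Lemma \ref{lem:fixed} a) gives
\begin{equation}\label{eq:SS}
(1-\theta)S+\theta S'\le\frac{|\gamma|^2(1+\theta\sigma^2)^2}{m-\theta}.
\end{equation}
Let $R=(\alpha-\diag(a))^{-1}$ and $u=k^{-1/2}(1,\dots,1)$. The compression of $\diag(a)$ to $u^\perp$ has eigenvalues $a'$ and resolvent $R-Ruu^*R/(u^*Ru)$. Comparing Hilbert--Schmidt norms gives $\sqrt{S'}\ge\sqrt S(1-\sigma)$. So whenever $\sigma\le\frac12$, the left side of \eqref{eq:SS} is at least $S/4$, and
\[
\sigma^2\le\frac{25}{4(m-1)}<\frac14.
\]
At $\theta=0$, \eqref{eq:SS} gives $\sigma^2\le1/m$. By continuity, the displayed bound holds for all $\theta$. Then \eqref{eq:Theta} gives $\Theta'\ge-\frac{29}{4(m-1)}\ge-8/m$.
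\end{proof}

\begin{lemma}\label{lem:bounded}
Let $p,r,\ell$ be real-rooted forms of degrees $d$, $d-1$ and $1$, where $d\le183$, with norms at most one. Then $\cp(p,\ell r)\le C\|D_rp\|^c$.
\end{lemma}

\begin{proof}
Suppose first that $D_rp=0$ with $p,r\ne0$. We claim that the multiplicities of some real $w$ in $p$ and in $r$ have sum greater than $d$. Apply the factors of $D_r$ one at a time. The last nonzero form is a multiple of $\ell_w^j$ with $j\ge2$, and it is killed by $D_w$. Now go back one step $D_{w'}$ at a time. If $w'$ is parallel to $w$, the multiplicity of $w$ is unchanged, and we count one more factor $\ell_w$ of $r$. Otherwise the multiplicity rises by one, because a multiple root of the derivative of a real-rooted polynomial is a root of that polynomial. There are $d-j$ steps, so the sum is at least $j+1+(d-j)$.

Let $T_\tau$ expand $w$ by $e^\tau$ and contract its orthogonal direction by $e^{-\tau}$. The claim gives
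\[
\|p\circ T_\tau\|\,\|(\ell r)\circ T_\tau\|\le Ce^{-2\tau},\qquad\tau\ge0.
\]
This bound is trivial if $p=0$ or $r=0$.

Now let $(p,r,\ell)$ be at distance $\delta$ from the set of admissible triples with $D_rp=0$. Then $\cp(p,\ell r)\le C(e^{-2\tau}+\delta e^{2d\tau})$ for all $\tau\ge0$, so $\cp(p,\ell r)\le C\delta^{1/(d+1)}$. We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $F_1,F_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $|F_2|\le C|F_1|^c$ for some $C,c>0$. It gives $\delta\le C\|D_rp\|^c$, and there are only finitely many values of $d$.
\end{proof}

\begin{lemma}\label{lem:linear}
Under \eqref{eq:normal}, each root $w=w_j$ of $q$ satisfies $\|D_{q/\ell_w}p\|\ge N^{-C}$.
\end{lemma}

\begin{proof}
Let $r_0=q/\ell_w$. Let $\Sigma$ be the set of real-rooted forms $r$ of degree $N-1$ such that
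\[
D_rp=D_{r_0}p,\qquad r(\beta+\tau\alpha)=r_0(\beta+\tau\alpha)+O(\tau^3).
\]
These are at most eight real affine conditions.

Since $q(\beta+\tau\alpha)=q(\beta)\prod_j(1+\tau y_j)$, replacing $q$ by $\ell_wr$ with $r\in\Sigma$ preserves $q(\beta)$, $\sum y_j$ and $\sum y_j^2$. It also preserves $\sum|y_j|^2$. Indeed, the values of $y$ on real vectors lie on a fixed circle or line. On a circle, $|y|^2$ is a real affine function of $y$. A line must contain the mean $0$, and on it $|y|^2$ is a fixed multiple of $y^2$. So the frame stays balanced, and \eqref{eq:normal} holds for $\ell_wr$ with its roots normalized as before. In particular $\Sigma$ is compact.

Following \cite{RS}, choose $r\in\Sigma$ maximizing a Euclidean norm of the coefficients. It has at most seven distinct roots. Otherwise $r=r_1r_2$, where $r_1$ has degree eight and simple roots. Real forms of degree eight make up a space of dimension nine, so there is $h\ne0$ with $(r_1\pm\epsilon h)r_2\in\Sigma$ for small $\epsilon$. This contradicts maximality.

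Remove the factors of $r$ one at a time by Lemma \ref{lem:capstep}, always choosing a root of largest multiplicity. While the remaining degree $j$ is at least $183$, this multiplicity is at least $27$ and at least $j/7$. The total loss is thus at most $\exp(56\sum_{j\le N}1/j)\le N^C$. We end with $r=r_1\tilde r$ and a form $\tilde p=D_{r_1}p$ of degree $d\le183$, such that
\[
\cp(\tilde p,\ell_w\tilde r)\ge N^{-C},\qquad D_{\tilde r}\tilde p=D_{r_0}p.
\]
By \eqref{eq:normal} we have $\|\ell_w\|,\|\tilde r\|\le N^{d/2}$, and the AM--GM inequality gives $\|r_1\|^2\le e^d$. Differentiating the reproducing formula $p(\xi)=(N+1)\int_{|u|=1}p(u)(u^*\xi)^Ndu$, with $du$ the uniform probability measure, gives $\|\tilde p\|\le(N+1)\|r_1\|\|p\|\le N^C$. Now apply Lemma \ref{lem:bounded} to $\tilde p,\tilde r,\ell_w$, each divided by $N^C$.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition \ref{prop:second}]
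Suppose that $|[w_i,w_j]|\le\frac12N^{-2}$ for all $i,j$. Then \eqref{eq:XY} and $\sum y_j=0$ give $\|Y\|\le\frac12N^{-2}$. Since $\|X\|\le\sqrt N$, we get $|f|\ge\frac12$.

Otherwise take roots $w,w'$ with $|[w,w']|>\frac12N^{-2}$, and write $r=D_{q/(\ell_w\ell_{w'})}p=\ell_v\ell_{v'}$. Put $E_1=[w,v][w',v']$ and $E_2=[w',v][w,v']$. In dimension two, $|f|=\big||Q_{11}|^2E_1+(1-|Q_{11}|^2)E_2\big|$. The variable $|Q_{11}|^2$ has mean $\frac12$ and variance $\frac18$ or $\frac1{12}$. By Lemma \ref{lem:Mstep},
\[
M:=M(p,q)\ge M(r,\ell_w\ell_{w'})\ge\tfrac16(E_1^2+E_2^2).
\]
We have $(D_wr)(w')=\frac12(E_1+E_2)$ and $r(w)r(w')=E_1E_2$. After exchanging $w$ and $w'$ if necessary, the linear form $D_wr$ is at most $\sqrt{3M}$ in modulus at both $w$ and $w'$. Hence $\|D_wr\|\le4N^{5/2}\sqrt{3M}$. Since $D_wr=D_{q/\ell_{w'}}p$, Lemma \ref{lem:linear} gives $M\ge N^{-C}$.
\end{proof}

\subsection{Conclusion}
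\begin{proof}[Proof of Theorem \ref{thm:finite} c)]
Write $W=A+QBQ^*$, $U=U_{\mu_A\boxplus\mu_B}$ and $h(z)=\log|\det(W-z)|-NU(z)$. A nonconstant holomorphic self-map of $\C^+$ has finite boundary values almost everywhere, and takes any given boundary value only on a null set. Apply this to $\omega_1$, $\omega_2$ and $\omega_1+\omega_2-z$. For almost every real $x$, the frames \eqref{eq:subframe} at $x+i\eta$ converge to a basis for which the denominators in \eqref{eq:xy} do not vanish. This limit is a balanced frame. Lemma \ref{lem:zero} and Propositions \ref{prop:moments} and \ref{prop:second} then give
\begin{equation}\label{eq:exp}
\E e^{sh(x)}\le N^C\qquad(s\ge-1/10).
\end{equation}
On $\C^+$, $h$ is the Poisson integral of its values on $\R$, so Jensen's inequality extends \eqref{eq:exp} to $\C^+$. Fatou's lemma then extends it to every real $x$ with $U(x)>-\infty$. Since $L_s$ is nondecreasing in $s$, the exponents $-1/10$ and $\max(s,1)$ in \eqref{eq:exp} give the two claimed bounds.

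If $U(x)=-\infty$, then $\E|\det(W-x)|\le\E|\det(W-x-i\eta)|\le N^Ce^{NU(x+i\eta)}\to0$. The determinant vanishes almost surely, and $L_s(x)=-\infty$.
\end{proof}

\section{Random diagonal entries (Proof of Theorem \ref{thm:finite} a, b)}\label{sec:random}

We need two preparations. First, let $\cB\subset\C^2$ be compact, convex and invariant under multiplication by unimodular scalars. For a random form $p$ of degree $N$ and $s>0$,
\begin{equation}\label{eq:net}
\E\max_{\cB}|p|^s\le N^C\max_{\xi\in\cB}\E|p(\xi)|^s.
\end{equation}
Indeed, $|p|\le e\max_\cB|p|$ on $(1+\frac1N)\cB$. By Cauchy's estimate, $p$ has Lipschitz constant at most $eN\max_\cB|p|$ on $\cB$, in the norm that $\cB$ defines on its span. So $\max_\cB|p|$ is at most twice the maximum over a fixed net of $CN^4$ points.

Second, we extend the lower bound in Theorem \ref{thm:finite} c) to complex roots.

\begin{lemma}\label{lem:complex}
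Let $v_i=\hat a_i$ and $w_j=\hat c_j$ in \eqref{eq:f}, with $k=N$ and $\Im a_i\le0<\Im c_j$. Then $\E\log|f|\ge\log\cp(p,q)-C\log N$.
\end{lemma}

\begin{proof}
Replace each root $\lambda$ by $\Re\lambda+\tau\Im\lambda$. This defines $f_\tau,p_\tau,q_\tau$, which are $f,p,q$ at $\tau=i$. We have $|f_\tau|=|\det(W_0+\tau W_1)|$ with $W_0$ Hermitian and $W_1$ positive definite. The zeros in $\tau$ are therefore real, and $\log|f|=\int\log|f_\tau|\,d\chi(\tau)$, where $\chi$ is the standard Cauchy law.

By Lemmas \ref{lem:frame} and \ref{lem:fixed}, the function $F(\tau)=\log\cp(p_\tau,q_\tau)$ is harmonic on $\C^+$. It is upper semicontinuous up to the real line, and $F(\tau)-2N\log|\tau+i|$ is bounded above. Hence $F(i)\le\int F\,d\chi$. For real $\tau$, Theorem \ref{thm:finite} c) and Lemma \ref{lem:zero} give $\E\log|f_\tau|\ge F(\tau)-C\log N$. Integrate this against $\chi$.
\end{proof}

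From now on, $p$ and $q$ have the random roots $v_i=\hat a_i$ and $w_j=\widehat{z-b_j}$. By independence,
\begin{equation}\label{eq:indep}
\E|p(\xi)|^s=e^{sN\phi(\xi)},\qquad\E|q(\xi)|^s=e^{sN\psi(\xi)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:finite} a)]
By part c) and Lemma \ref{lem:zero}, for every $T\in SL_2(\C)$,
\begin{equation}\label{eq:upperT}
\E_Q|f|^s\le N^C\|p\circ T\|^s\|q\circ T\|^s.
\end{equation}
Take expectations, use \eqref{eq:net} and \eqref{eq:indep}, and optimize over $T$. This gives the upper bound.

For the lower bound we may assume $z\in\C^+$, by dominated convergence and Lemma \ref{lem:vertical}. Take the tilt of Lemma \ref{lem:tilt} with $t=s$, and scale its frame so that $[\alpha,\beta]=1$. Let $\E'$ denote expectation when the entries have laws $\mu_i^{\omega_1}$ and $\nu_j^{\omega_2}$. Let $\tilde f$ be the determinant \eqref{eq:f} for the vectors $\tilde v_i=v_i/[\alpha,v_i]$ and $\tilde w_j=w_j/[\beta,w_j]$. Then
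\[
\E|f|^s=e^{sNS}\,\E'|\tilde f|^s,\qquad S\ge\cI(z).
\]
By H\"older's inequality, it suffices to show that $\E'|\tilde f|^2\le N^C$ and $\E'|\tilde f|\ge N^{-C}$.

For the first bound, apply \eqref{eq:upperT} and \eqref{eq:net} with exponent $2$ to the rescaled vectors, with $T$ from Lemma \ref{lem:frame}. By the AM--GM inequality and \eqref{eq:L2frame}, for unit vectors $\xi,\xi'$,
\[
\prod_i\E'|[T\xi,\tilde v_i]|^2\prod_j\E'|[T\xi',\tilde w_j]|^2\le1.
\]
This gives $\E'|\tilde f|^2\le N^C$.

For the second bound, multilinearity shows that $\E'[\tilde f\mid Q]$ is the determinant \eqref{eq:f} for the vectors $\E'\tilde v_i$ and $\E'\tilde w_j$. For these vectors, the values \eqref{eq:xy} are $\E'x_i$ and $\E'y_j$. So $(\alpha,\beta)$ is still balanced, and the capacity equals one. The vector $\E'\tilde v_i$ is a nonzero multiple of $\hat a$, where $a=\omega_1+1/G_{\mu_i^{\omega_1}}(\omega_1)$ has $\Im a\le0$. Likewise $\E'\tilde w_j$ is a nonzero multiple of some $\hat c$ with $\Im c\ge\Im z$. Lemma \ref{lem:complex} and Jensen's inequality give $\E'|\tilde f|\ge N^{-C}$.
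\end{proof}

For exponents above $2$ we use one more estimate.

\begin{lemma}\label{lem:leray}
Let $1<r<\infty$, and let $V\subset L^r(\mu)$ be a complex subspace of dimension $d$. Every symmetric $F\in V^{\otimes N}$ satisfies
\[
\|F\|_{L^r(\mu^{\otimes N})}\le\binom{N+d-1}{d-1}\sup_{\|h\|_{L^{r'}(\mu)}\le1}\Big|\int F\,h^{\otimes N}d\mu^{\otimes N}\Big|.
\]
\end{lemma}

\begin{proof}
The tensor $F$ defines a homogeneous polynomial $P$ of degree $N$ on $V^*$. The supremum above is the maximum of $|P|$ on the unit ball of $V^*$. Approximate this ball from inside, within a factor $1+\epsilon$, by a smooth strictly convex circled domain $\Omega$. The Cauchy--Leray formula for convex domains \cite[Chapter IV, \S3]{Ra} states that for every polynomial $P$ and $\xi\in\Omega$,
\[
P(\xi)=\int_{\partial\Omega}\frac{P(\zeta)}{(1-\langle e_\zeta,\xi\rangle)^d}\,\lambda(d\zeta).
\]
Here $e_\zeta\in V$ is the supporting functional with $\langle e_\zeta,\zeta\rangle=1$, so $\|e_\zeta\|\le1+\epsilon$. The Leray measure $\lambda$ is positive, and taking $P=1$ and $\xi=0$ shows that it has mass one. Comparing terms of degree $N$ gives
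\[
F=\binom{N+d-1}{d-1}\int P(\zeta)\,e_\zeta^{\otimes N}\,\lambda(d\zeta).
\]
Take $L^r$ norms and let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite} b)]
Let $\mu$ be the common law of the $a_i$, and let $\beta=\int\hat\lambda\,h\,d\mu$ with $\|h\|_{L^{s'}(\mu)}\le1$. By multilinearity, $|\E_A[f\prod_ih(a_i)]|=|q(\beta)|$. H\"older's inequality and \eqref{eq:indep} give $\E|f|^s\ge e^{sN\psi(\beta)}$. By \eqref{eq:JB} and \eqref{eq:ball}, this is the lower bound.

For $s\le2$, the upper bound follows from a) and Lemma \ref{lem:IJ}. Let $s>2$ and fix $B$. Proposition \ref{prop:moments} gives $\E_Q|f|^s\le N^CM(p,q)^{s/2}$. The function $M$ is a nonnegative symmetric polynomial of degree at most two in each $a_i$. Apply Lemma \ref{lem:leray} with $r=s/2$ and $d\le3$. With $\varrho$ as in \eqref{eq:density},
\[
\big(\E_AM^{s/2}\big)^{2/s}\le N^C\sup_\varrho\int M\,d(\varrho\mu)^{\otimes N}\le N^C\sup_\varrho\max_{\cB_2(\varrho\mu)}|q|^2=N^C\max_{\cB_s(\mu)}|q|^2.
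\]
The second inequality is the case $s=2$, already proved, applied to the normalization of $\varrho\mu$ and the deterministic matrix $B$. Finally, average over $B$. By \eqref{eq:net}, \eqref{eq:indep} and \eqref{eq:JB}, we obtain $\E|f|^s\le N^Ce^{sN\cJ(z)}$.
\end{proof}

\end{document}
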